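# Convergence Analysis of the Block Majorize-Minimize Subspace Algorithm under Arbitrary Block Orders

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the block majorize-minimize subspace algorithm for a smooth non-convex function on $\mathbb R^N$. Under the Kurdyka-Łojasiewicz (KL) property, its iterates are known to have finite length when each block is updated within every window of a fixed size. We allow any order in which no variable is abandoned, with no bound on the waiting times. We prove finite length, convergence to a stationary point and convergence rates, under an explicit condition on KL-type exponents of the restrictions of the objective to unions of blocks. For bounded windows, the condition follows from the KL property, so the known theorem is a special case. For arbitrary orders, it holds for almost every $\mathcal C^2$ objective. Counterexamples show that it is sharp for nested blocks of any depth, and for two or three disjoint blocks.

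**Keywords** Block alternating method, majorization-minimization, free-steering order, non-convex optimization, Kurdyka-Łojasiewicz, near-critical values.

## 1 Introduction

This paper deals with the problem

$$\text{minimize}_{x\in\mathbb R^N}\ F(x),\tag{1}$$

where $F$ is smooth and possibly non-convex. The block majorize-minimize subspace (B2MS) algorithm of Chouzenoux and Fest [1] updates one block of variables at a time, by minimizing a quadratic majorant of $F$ over a subspace. Their main result, [1, Theorem 2], states that the iterates have finite length and converge to a stationary point. It requires the Kurdyka-Łojasiewicz (KL) inequality, and an integer $K$ such that any $K$ consecutive iterations visit all the blocks.

Earlier analyses of block methods can be sorted according to the selection rule. A first group relies, like [1], on a bounded window [2,3,4]. This remains the case in recent frameworks designed for flexible schedules [5,6]. A second group replaces the window by randomness [7,8]. In particular, Yang [8] obtains almost sure finite length when the selected blocks capture a fixed fraction of the available decrease with a conditional probability bounded away from zero. A third group allows any order, but restricts the problem. It includes free-steering relaxation for uniformly convex functions [9] and products of projections [10,11], for which Güntürk and Thao [11] prove summability of the displacements under a regularity condition.

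Here we treat arbitrary orders for non-convex functions whose stationary points may be degenerate and non-isolated. While some blocks wait, the algorithm minimizes a restriction of $F$, so we attach an exponent to each such restriction. Our main result (Theorem 2) gives finite length whenever these exponents satisfy a recursive inequality. With a common exponent $\theta\in[1/2,1[$, it reads as follows.

| Blocks and order | Condition |
|---|---|
| any blocks, bounded window | none, as in [1] |
| two disjoint blocks, any order | $\theta<1/\sqrt2$ |
| three disjoint blocks, any order | $2\theta^3+\theta<1$ (threshold $\approx0.59$) |
| $H$ nested blocks, any order | $(2\theta)^H<2$ |
| any number of blocks, any order | $\theta=1/2$ |

None of the last four lines can be improved (Theorem 4). In particular, the KL property of $F$ alone does not suffice for arbitrary orders. When the proper restrictions have exponent $1/2$, the exponent of $F$ itself is unrestricted, and the rates of [1] hold with iterations replaced by completed sweeps (Corollary 1). For almost every $\mathcal C^2$ objective, the window and KL assumptions can both be dropped (Corollary 2).

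Section 2 describes the algorithm and our assumptions. Section 3 collects preliminary lemmas. The convergence results are proved in Section 4, and their optimality in Section 5.

## 2 Block MM subspace algorithm

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $\|v\|_A^2=\langle v,Av\rangle$, and $\mathcal B(x,\varrho)$ for a closed ball. For $T\subset[\![1,N]\!]$ with complement $\overline T$, the vectors $x^{(T)}$ and $\nabla F^{(T)}(x)$ gather the entries of $x$ and $\nabla F(x)$ indexed by $T$. A *slice of direction $T$* is an affine set obtained by fixing $x^{(\overline T)}$.

The letter $c$ denotes positive constants, which may change from line to line but do not depend on the iteration or the slice. We write $u\asymp v$ when $u/v$ lies between two such constants.

### 2.2 B2MS scheme

Let $\mathbb S$ be a family of nonempty, possibly overlapping, subsets of $[\![1,N]\!]$, and let $x_0\in\mathbb R^N$. At iteration $k$, one selects $S_k\in\mathbb S$ and sets $g_k=\nabla F^{(S_k)}(x_k)$. We identify $\mathbb R^{|S_k|}$ with the vectors supported in $S_k$. One then takes a symmetric matrix $A_k$ such that

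$$(\forall s\in\mathbb R^{|S_k|})\qquad F(x_k+s)\le Q_k(s)\triangleq F(x_k)+\langle g_k,s\rangle+\tfrac12\|s\|_{A_k}^2,\tag{2}$$

and a matrix $D_k$ with $|S_k|$ rows. The update is

$$\textit{(B2MS)}\qquad s_k=\underset{s\in\operatorname{ran}D_k}{\arg\min}\ Q_k(s),\qquad x_{k+1}=x_k+s_k.\tag{3}$$

To treat all orders at once, fix any integer $K\ge1$. *Round* $j$ consists of the iterations $jK,\dots,jK+K-1$, and $U_j$ is the union of their blocks. Let $\mathbb U$ be a family of nonempty subsets of $[\![1,N]\!]$ that contains $U_j$ for all large $j$. One can always take $K=1$ and $\mathbb U=\mathbb S$. We call $\mathbb U$ *nested* if it is totally ordered by inclusion.

Let $\mathbb L$ be the family of nonempty unions of members of $\mathbb U$. The *height* of $T\in\mathbb L$ is the largest $h$ for which $\mathbb L$ contains a chain $T_1\subsetneq\dots\subsetneq T_h=T$. The empty set has height $0$.

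### 2.3 Assumptions

**Assumption 1.** Each $n\in[\![1,N]\!]$ belongs to $S_k$ for infinitely many $k$.

It follows that $[\![1,N]\!]\in\mathbb L$. We denote its height by $H$.

**Assumption 2.** $F$ is $\mathcal C^1$ and coercive, and $\nabla F$ is Lipschitz on bounded sets.

**Assumption 3.** There exist $\gamma_0,\gamma_1>0$ such that, for all $k$, the first column $d_k$ of $D_k$ satisfies $\langle d_k,g_k\rangle\le-\gamma_0\|g_k\|^2$ and $\|d_k\|\le\gamma_1\|g_k\|$.

**Assumption 4.** There exist $\eta,\nu>0$ such that $\eta I\preceq A_k\preceq\nu I$ for all $k$.

Given $\bar x$, a radius $\varrho>0$ and a slice $X$ of direction $T$, consider the compact set of near-critical values

$$V(X,\varepsilon)\triangleq\{F(x):\ x\in X\cap\mathcal B(\bar x,\varrho),\ \|\nabla F^{(T)}(x)\|\le\varepsilon\}.$$

We say that $F$ has *exponent $\theta$ along $T$ at $\bar x$* if there exist $\varrho,\kappa>0$ such that, for all such slices and all $\varepsilon>0$, its Lebesgue measure satisfies

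$$\operatorname{meas}V(X,\varepsilon)\le\kappa\,\varepsilon^{1/\theta}.\tag{4}$$

Since $F$ is bounded on the ball, only $\varepsilon\le1$ matters, and any larger exponent is valid too.

**Assumption 5.** There exist a cluster point $\bar x$ of $(x_k)$ and $\theta_1,\dots,\theta_H\in[1/2,1[$ such that $F$ has exponent $\theta_h$ at $\bar x$ along every $T\in\mathbb L$ of height $h$.

Starting from $a_{-1}=a_0=1/2$, we define successively

$$b_h=\begin{cases}1/2&\text{if }\mathbb U\text{ is nested},\\ a_{h-2}&\text{otherwise},\end{cases}\qquad a_h=1-\frac{\theta_h(1-a_{h-1})}{b_h}.\tag{5}$$

Our condition on the exponents is

$$a_1>0,\ \dots,\ a_H>0.\tag{6}$$

Under (6), an induction gives $\theta_h\ge1/2\ge b_h$ and $a_h\le a_{h-1}$. For $H=2$, condition (6) is $2\theta_1\theta_2<1$. For a non-nested family with $H=3$, it is $2\theta_1\theta_2\theta_3<1-\theta_1$. For a nested family, it is $\prod_{h=1}^H(2\theta_h)<2$.

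Assumptions 2–4 are implied by those of [1]. For $T=[\![1,N]\!]$, property (4) follows from the KL inequality

$$\|\nabla F(x)\|\ge c\,|F(x)-F(\bar x)|^\theta\qquad\text{for }x\text{ near }\bar x,\tag{7}$$

in which one may always take $\theta\ge1/2$. Under the window rule of [1], every round covers all the variables. Then $\mathbb U=\{[\![1,N]\!]\}$ is a valid choice, $H=1$ and $a_1=1-\theta>0$. The hypotheses of [1, Theorem 2] therefore imply Assumptions 1–5 and (6).

## 3 Technical lemmas

A *run* is a finite, possibly empty, set $J$ of consecutive rounds. We denote by $U(J)$ the union of its blocks, by $\Delta(J)$ the decrease of $F$ during $J$, by $\Gamma(J)$ the polygonal line through its iterates (both ends included), and by $\ell(J)$ the length of this line. Note that $\Gamma(J)$ lies in one slice of direction $U(J)$.

**Lemma 1** *Under Assumptions 2–4, for all $k$,*

$$F(x_k)-F(x_{k+1})\ge\max\Big\{\frac\eta2\|s_k\|^2,\ \frac{\gamma_0^2}{2\gamma_1^2\nu}\|g_k\|^2\Big\}.\tag{8}$$

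*Hence $(x_k)$ is bounded, $F(x_k)$ decreases to a limit $F^\infty$, and $s_k$ and $g_k$ tend to zero. Moreover, every nonempty run $J$ satisfies*

$$\ell(J)\le c\,\Delta(J)^{1/2}\quad\text{if $J$ is a single round},\tag{9}$$

$$\max_{\Gamma(J)}\|\nabla F^{(U(J))}\|\le c\big(\Delta(J)^{1/2}+\ell(J)\big),\tag{10}$$

$$\max_{\Gamma(J)}F-\min_{\Gamma(J)}F\le c\,\Delta(J).\tag{11}$$

*Proof.* Optimality in (3) gives $\langle g_k,s_k\rangle=-\|s_k\|_{A_k}^2$, so that $F(x_k)-Q_k(s_k)=\frac12\|s_k\|^2_{A_k}$. If $g_k\neq0$, minimizing $Q_k$ along $d_k$ shows that this quantity is at least $\langle g_k,d_k\rangle^2/(2\|d_k\|_{A_k}^2)$. With (2) and Assumptions 3–4, we obtain (8). Its stated consequences follow from coercivity.

Let $B>0$ be a Lipschitz constant of $\nabla F$ on a closed ball containing all the points within distance $1$ of an iterate. Inequality (9) follows from (8), since a round has $K$ iterations. For $n\in U(J)$, choose an iteration $k$ of $J$ with $n\in S_k$. Then $|\partial_nF|\le\|g_k\|+B\ell(J)$ on $\Gamma(J)$, which gives (10). Finally, on each segment $[x_k,x_{k+1}]$ of $\Gamma(J)$,

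$$|F-F(x_k)|\le\|g_k\|\|s_k\|+\tfrac B2\|s_k\|^2\le c\,\Delta(J),$$

and (11) follows. □

We keep this constant $B$ until the end of Section 4.

**Lemma 2** *Let $\bar x$ be a cluster point, $\varrho\le1$ and $0<\varepsilon\le B\varrho/2$. Let $X$ be a slice of direction $T$, and let $\Gamma\subset X\cap\mathcal B(\bar x,\varrho/2)$ be connected. Suppose that $F$ varies by at most $\varepsilon^2/(2B)$ on $\Gamma$, and that $\|\nabla F^{(T)}\|\le\varepsilon$ at one point of $\Gamma$. Then $F(\Gamma)\subset V(X,2\varepsilon)$.*

*Proof.* The claim is clear if $\|\nabla F^{(T)}\|\le\varepsilon$ on all of $\Gamma$. Otherwise, connectedness gives $x\in\Gamma$ with $\|\nabla F^{(T)}(x)\|=\varepsilon$. The segment with endpoints $x^\pm=x\pm\nabla F^{(T)}(x)/B$ lies in $X\cap\mathcal B(\bar x,\varrho)$, and $\|\nabla F^{(T)}\|\le2\varepsilon$ on it. Moreover,

$$F(x^-)\le F(x)-\frac{\varepsilon^2}{2B},\qquad F(x^+)\ge F(x)+\frac{\varepsilon^2}{2B}.$$

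Every value in $F(\Gamma)$ is therefore attained on this segment. □

**Lemma 3** *Let $a\in\,]0,1[$ and $\mu>1-a$. If nonnegative numbers $\delta_i$ satisfy $\sum_i\delta_i\le\Delta$, and $\sum_{i:\delta_i\le t}\delta_i\le c_0t^\mu$ for all $t>0$, then*

$$\sum_i\delta_i^a\le c\,\Delta^{1-(1-a)/\mu},$$

*where $c$ depends only on $(a,\mu,c_0)$.*

*Proof.* For $\delta>0$ we have $\delta^a=(1-a)\,\delta\int_\delta^\infty t^{a-2}\,dt$. Thus

$$\sum_i\delta_i^a\le(1-a)\int_0^\infty t^{a-2}\min\{c_0t^\mu,\Delta\}\,dt.$$

It remains to split the integral at $t=\Delta^{1/\mu}$. □

Call an exponent *strong* if (4) holds with the diameter of $V(X,\varepsilon)$ in place of its measure. This property implies (4), and it is preserved by sums of functions of disjoint groups of variables. At a stationary point and for $T=[\![1,N]\!]$, it is equivalent to (7).

**Lemma 4** *$F$ has strong exponent $\theta$ along $T$ at $\bar x$ in each of the following cases.*

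*(i) For some real function $\xi$, $\|\nabla F^{(T)}(x)\|\ge c\,|F(x)-\xi(x^{(\overline T)})|^\theta$ near $\bar x$.*

*(ii) $\theta=1/2$, $F$ is $\mathcal C^2$ near $\bar x$, and the principal submatrix of $\nabla^2F(\bar x)$ indexed by $T$ is invertible.*

*(iii) $\theta=1-1/p$ with $p>2$, $\bar x=0$, and $F$ is the sum of a quadratic form and of $\Psi=\frac1p\sum_i|\langle v_i,\cdot\rangle|^p$, where the finitely many vectors $v_i$ span $\mathbb R^N$.*

*Proof.* Case (i) is immediate. For the others, take $\varrho$ small and $\varepsilon\le1$. Let $x,x'\in X\cap\mathcal B(\bar x,\varrho)$ be two points where $\|\nabla F^{(T)}\|\le\varepsilon$, and set $v=(x-x')^{(T)}$.

In case (ii), continuity of the Hessian gives $\|v\|\le c\,\|\nabla F^{(T)}(x)-\nabla F^{(T)}(x')\|\le c\,\varepsilon$. Hence $|F(x)-F(x')|\le\varepsilon\|v\|+c\|v\|^2\le c\,\varepsilon^2$.

In case (iii), let $M$ and $W$ be the $T\times T$ submatrices of the Hessian of the quadratic form and of the average of $\nabla^2\Psi$ over $[x',x]$. Then $\|(M+W)v\|\le2\varepsilon$ and $W\succeq0$, and $\|W\|$ tends to zero with $\varrho$. Using the pseudo-inverse $M^+$, we get for $\varrho$ small

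$$|\langle v,Mv\rangle|\le\|M^+\|\|Mv\|^2\le\|M^+\|\big(8\varepsilon^2+2\|W\|\langle v,Wv\rangle\big)\le c\,\varepsilon^2+\tfrac12\langle v,Wv\rangle.$$

Since $\langle v,Wv\rangle\le2\varepsilon\|v\|+|\langle v,Mv\rangle|$, both quadratic terms are at most $c(\varepsilon\|v\|+\varepsilon^2)$. Uniform convexity of $|\cdot|^p$ gives $\langle v,Wv\rangle\ge c\|v\|^p$, so that $\|v\|\le c\,\varepsilon^{1/(p-1)}$. By convexity of $\Psi$,

$$|F(x)-F(x')|\le\varepsilon\|v\|+\tfrac12|\langle v,Mv\rangle|+\langle v,Wv\rangle\le c\,\varepsilon^{p/(p-1)}.\qquad\square$$

Inequality (8) is essentially [1, Lemma 1]. Measuring near-critical values is an idea from Yomdin's quantitative Sard theory [12], and level-wise characterizations of the KL property appear in [13]. Lemmas 2 and 3 replace the usual telescoping argument, which needs a reference critical value. Here that value would change from one slice to the next.

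## 4 Asymptotical behaviour

We begin with a qualitative criterion that involves no exponent. We then prove finite length, derive the rates, and give two situations where (6) is automatic.

### 4.1 Global convergence

**Theorem 1** *Let Assumptions 1–4 hold. Suppose that, for every slice $X$ whose direction $T$ is a union of blocks, the set $\{x\in X:F(x)=F^\infty,\ \nabla F^{(T)}(x)=0\}$ is at most countable. Then $(x_k)$ converges to a stationary point of $F$.*

*Proof.* Let $Z(x)=\{n:\partial_nF(x)=0\}$, and choose a cluster point $\bar x$ for which $|Z(\bar x)|$ is minimal. On a small ball $\mathcal B(\bar x,\varrho)$, the derivatives $\partial_nF$ with $n\notin Z(\bar x)$ are bounded away from zero. By minimality, $Z(x)=Z(\bar x)$ for every cluster point $x$ in this ball.

Let $T$ be the union of the blocks contained in $Z(\bar x)$. Since $g_k\to0$, we have $S_k\subset T$ whenever $k$ is large and $x_k$ is in the ball.

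Suppose that $x_k\not\to\bar x$. After reducing $\varrho$, the sequence leaves the ball infinitely often. Fix $t\in\,]0,\varrho[$ and a subsequence $x_{k_i}\to\bar x$. Let $k_i'$ be the first index after $k_i$ with $\|x_{k_i'}-\bar x\|\ge t$. For large $i$, only entries in $T$ change between $k_i$ and $k_i'$. Since $s_k\to0$, any cluster point of $(x_{k_i'})$ is at distance $t$ from $\bar x$, and it lies in the slice of direction $T$ through $\bar x$. At that point, $F=F^\infty$ and $\nabla F^{(T)}=0$. Letting $t$ vary contradicts countability.

Thus $x_k\to\bar x$. Assumption 1 and $g_k\to0$ give $\nabla F(\bar x)=0$. □

This is a slice-wise version of Ostrowski's classical argument on cluster sets (see [9]).

### 4.2 Sequence convergence

Under Assumption 5, fix $\varrho\le1$ and $\kappa$ valid for all $T\in\mathbb L$. The central estimate bounds the length of a run by its decrease, however many iterations it contains.

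**Proposition 1** *Let Assumptions 1–5 and (6) hold. For every run $J$ that starts late enough, satisfies $\Gamma(J)\subset\mathcal B(\bar x,\varrho/2)$, and whose union $U(J)$ has height $h\ge1$,*

$$\|\nabla F^{(U(J))}(x_k)\|\le c\,\Delta(J)^{b_h}\quad\text{for some iteration $k$ of }J,\tag{12}$$

$$\ell(J)\le c\,\Delta(J)^{a_h}.\tag{13}$$

*Proof.* We use induction on $h$. Runs of height $0$ are empty and satisfy (13). Late runs have $\Delta(J)\le1$, so an estimate remains true when its exponent is lowered. Set $T=U(J)$.

*Proof of (12).* Let $J^*$ be a sub-run of $J$ that is minimal for the property $U(J^*)=T$. If $J^*$ is a single round, which is always the case when $\mathbb U$ is nested, then (12) follows from (9) and (10).

Otherwise, remove the last round of $J^*$ to get $J'$, then the first round of $J'$ to get $J''$. Minimality gives $U(J')\ne T$. It also gives $U(J'')\neq U(J')$, since otherwise the first round of $J^*$ could be removed. Hence $U(J'')$ has height at most $h-2$. The induction hypothesis and (9) yield $\ell(J^*)\le c\,\Delta(J)^{a_{h-2}}$. Applying (10) to $J^*$ proves (12).

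*Proof of (13).* Read $J$ from left to right, and cut it each time the union of the rounds since the previous cut equals $T$. This produces runs $J_1,\dots,J_m$ with union $T$, and a remainder whose union has height less than $h$. Set $\delta_i=\Delta(J_i)$. Without its last round, each $J_i$ also has a union of height less than $h$. By induction and (9),

$$\ell(J)\le c\sum_{i=1}^m\delta_i^{a_{h-1}}+c\,\Delta(J)^{a_{h-1}}.\tag{14}$$

All the lines $\Gamma(J_i)$ lie in the same slice $X$ of direction $T$. For $\delta_i>0$, set $\varepsilon_i=c_1\delta_i^{b_h}$, with $c_1$ a large constant. By (12), $\|\nabla F^{(T)}\|\le\varepsilon_i$ somewhere on $\Gamma(J_i)$. By (11) and $2b_h\le1$, $F$ varies by at most $\varepsilon_i^2/(2B)$ on $\Gamma(J_i)$. Also, $\varepsilon_i\le B\varrho/2$ if $J$ starts late enough. Lemma 2 then gives $F(\Gamma(J_i))\subset V(X,2\varepsilon_i)$.

The set $F(\Gamma(J_i))$ contains the interval of length $\delta_i$ between the final and initial values of $F$ on $J_i$. These intervals have disjoint interiors, because $F(x_k)$ is nonincreasing. Thus, by (4),

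$$(\forall t>0)\qquad\sum_{i:\delta_i\le t}\delta_i\le\operatorname{meas}V(X,2c_1t^{b_h})\le c\,t^{b_h/\theta_h}.$$

The inequality $a_h>0$ means that $b_h/\theta_h>1-a_{h-1}$. Lemma 3 therefore bounds the sum in (14) by $c\,\Delta(J)^{a_h}$, which proves (13). □

Induction on the set of operators in use is a classical device for unrestricted products of projections [10,11]. In the present setting the exponent can deteriorate at each level, and (5) records this loss. We can now state our main result.

**Theorem 2** *Under Assumptions 1–5 and (6), the B2MS sequence satisfies*

$$\sum_{k=0}^{+\infty}\|x_{k+1}-x_k\|<+\infty,$$

*and it converges to $\bar x$, which is a stationary point of $F$. Moreover, for all large $j$,*

$$\sum_{k\ge jK}\|x_{k+1}-x_k\|\le c\,\big(F(x_{jK})-F(\bar x)\big)^{a_H}.\tag{15}$$

*Proof.* Since $s_k\to0$, the point $\bar x$ is a cluster point of $(x_{jK})_j$. With $c$ as in (13), choose $j$ so large that Proposition 1 applies, that every round from $j$ on has length at most $\varrho/6$, and that

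$$\|x_{jK}-\bar x\|\le\varrho/6,\qquad c\,(F(x_{jK})-F^\infty)^{a_H}\le\varrho/6.$$

Suppose that a run starting at round $j$ stays in $\mathcal B(\bar x,\varrho/2)$. By (13), it ends in $\mathcal B(\bar x,\varrho/3)$, so the next round also stays in $\mathcal B(\bar x,\varrho/2)$. By induction, all the runs starting at round $j$ stay in this ball and have length at most $\varrho/6$.

The sequence thus has finite length and converges to its cluster point $\bar x$. Stationarity follows from Assumption 1 and $g_k\to0$. Finally, (13) now applies to all late runs, which gives (15). □

### 4.3 Convergence rate

No rate in terms of $k$ can hold when a block may wait arbitrarily long, so we count sweeps. Cut the sequence of rounds each time the union since the previous cut equals $[\![1,N]\!]$, and call the resulting runs *sweeps*. Let $m(k)$ be the number of sweeps completed before iteration $k$. By Assumption 1, $m(k)\to+\infty$.

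**Theorem 3** *In the setting of Theorem 2, suppose that (7) holds with $\theta=\theta_H$.*

*(i) If $\theta_H>b_H$, then $\|x_k-\bar x\|=\mathcal O\big(m(k)^{-a_Hb_H/(\theta_H-b_H)}\big)$.*

*(ii) If $\theta_H=b_H$, then $\|x_k-\bar x\|=\mathcal O(\omega^{m(k)})$ for some $\omega\in\,]0,1[$.*

*Proof.* Let $r_m$ be the value of $F-F(\bar x)$ after $m$ sweeps. By (15), $\|x_k-\bar x\|\le c\,r_{m(k)}^{a_H}$ for large $k$. We may assume that all $r_m$ are positive, since otherwise the sequence is eventually constant.

Apply (7) at the iterate provided by (12) in sweep $m+1$. With $q=\theta_H/b_H-1$, we obtain for large $m$

$$r_m-r_{m+1}\ge c\,r_{m+1}^{1+q}.$$

If $q=0$, then $r_m$ decreases geometrically, which proves (ii). Let $q>0$. If $r_{m+1}\ge r_m/2$, then

$$r_{m+1}^{-q}-r_m^{-q}\ge q\,r_m^{-q-1}(r_m-r_{m+1})\ge c.$$

Otherwise, $r_{m+1}^{-q}-r_m^{-q}\ge(2^q-1)r_0^{-q}$. Summing gives $r_m=\mathcal O(m^{-1/q})$, and (i) follows. □

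The treatment of this recursion is standard [14]. Under the window rule, $m(k)=\lfloor k/K\rfloor$, $a_H=1-\theta$ and $b_H=1/2$, so we recover [1, Theorem 3].

### 4.4 Two consequences

**Corollary 1** *Let Assumptions 1–4 hold, and let (7) hold at a cluster point $\bar x$ with $\theta\in[1/2,1[$. Suppose that $F$ has exponent $1/2$ at $\bar x$ along every union of blocks other than $[\![1,N]\!]$. Then $(x_k)$ has finite length and converges to the stationary point $\bar x$. The rate is $\mathcal O(m(k)^{-(1-\theta)/(2\theta-1)})$ if $\theta>1/2$, and it is geometric in $m(k)$ if $\theta=1/2$.*

*Proof.* Take $K=1$ and $\mathbb U=\mathbb S$. Then (5) gives $a_h=1/2$ for $h<H$, $b_H=1/2$ and $a_H=1-\theta$. Apply Theorems 2 and 3. □

By Lemma 4(ii), this covers analytic functions whose Hessian at $\bar x$ has invertible proper principal block submatrices. The full Hessian may be singular or indefinite. By Lemma 4(i), it also covers KL functions of two blocks that are uniformly strongly convex in each block, such as ridge-regularized matrix factorization.

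**Corollary 2** *Let $F$ be $\mathcal C^2$ and coercive, and let $\mathcal P$ be the space of polynomials on $\mathbb R^N$ of degree at most $2N+1$. Set $F_P=F+P\exp(-\|\cdot\|^2)$. For almost every $P\in\mathcal P$, every B2MS sequence for $F_P$ that satisfies Assumptions 1, 3 and 4 has finite length and converges to a stationary point, geometrically in $m(k)$.*

*Proof.* Each $F_P$ satisfies Assumption 2. At $N+1$ distinct points $x^0,\dots,x^N$, the values and gradients of $F_P$ can be prescribed freely by the choice of $P$. To see this, use affine multiples of the polynomials $\prod_{j\ne i}\|x-x^j\|^2$.

Fix a nonempty $T$. The tuples of $N+1$ distinct points lying in a common slice of direction $T$ form a manifold of dimension $(N+1)|T|+N-|T|$. Consider the $(N+1)|T|+N$ equations

$$\nabla F_P^{(T)}(x^i)=0\quad(0\le i\le N),\qquad F_P(x^i)=F_P(x^0)\quad(1\le i\le N).$$

They are $\mathcal C^1$, and their differential with respect to $P$ is onto. Their solutions form a $\mathcal C^1$ manifold of dimension $\dim\mathcal P-|T|$, whose projection on $\mathcal P$ is a null set. For almost every $P$, each slice thus has at most $N$ critical points at each level, and Theorem 1 applies.

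Next, $\Sigma=\{(x,P):\nabla F_P(x)=0\}$ is a $\mathcal C^1$ affine bundle over $\mathbb R^N$, of total dimension $\dim\mathcal P$. On the fibre over $x$, the affine map $P\mapsto\nabla^2F_P(x)$ is onto the symmetric matrices, as one sees by adding quadratic forms centred at $x$. The closed subset of $\Sigma$ where some principal minor of this Hessian vanishes is therefore null in each fibre, and null in $\Sigma$ by Fubini's theorem. Its image under the $\mathcal C^1$ projection on $\mathcal P$ is null as well.

For almost every $P$, Lemma 4(ii) thus applies at the limit point for every $T$. Corollary 1 with $\theta=1/2$ concludes the proof. □

The conclusion is therefore prevalent in the sense of [15]. The exceptional set does not depend on the blocks, their order, the matrices $A_k$ and $D_k$, or the initial point.

## 5 Optimality of the exponent condition

In this section, $K=1$ and $\mathbb U=\mathbb S$.

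**Theorem 4** *In each case below, there exist $N$, a family $\mathbb S$ of the stated type, a function $F$ with globally Lipschitz gradient, and a B2MS sequence that does not converge, although Assumptions 1–4 hold, and Assumption 5 and (7) (with $\theta=\theta_H$) hold at every cluster point.*

*(i) There are $H$ nested blocks, and $1/2\le\theta_1\le\dots\le\theta_H<1$ are any exponents with $\prod_h(2\theta_h)\ge2$.*

*(ii) There are $H$ disjoint blocks, with any common exponent $\theta<1$ such that $(2\theta)^H\ge2$.*

*(iii) There are three disjoint blocks, with any common exponent $\theta<1$ such that $2\theta^3+\theta\ge1$.*

*If instead $\prod_h(2\theta_h)<2$ and $\theta_H>1/2$ in (i), then $\mathcal O$ cannot be replaced by $o$ in Theorem 3(i).*

### 5.1 Building blocks

We shall construct functions $F_0$ with locally Lipschitz gradient, and set $F=\psi F_0+(1-\psi)\|\cdot\|^2$. Here $\psi$ is smooth, compactly supported and equal to $1$ on $\mathcal B(0,3)$. Then $F$ is coercive, and $\nabla F$ has a global Lipschitz constant $B\ge1$, which we are free to enlarge. One variable, denoted $z$, will not appear in $F_0$. It will stay in $[-2,2]$ while the other variables stay small, so that $F=F_0$ near the iterates.

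Call a nonzero step $s$ from $x$, supported in a block $S$, *admissible* if $g=\nabla F^{(S)}(x)$ satisfies

$$\langle g,s\rangle\le-B\|s\|^2,\qquad\|g\|\le\nu\|s\|,\tag{16}$$

for a fixed constant $\nu$. Any sequence of admissible steps is a B2MS sequence. Indeed, take $D_k=s$ and $A_k=-\langle g,s\rangle\|s\|^{-2}I$. Then $BI\preceq A_k\preceq\nu I$, so (2) holds, and (3) returns $s$. Assumption 3 holds with $\gamma_0=B/\nu^2$ and $\gamma_1=1/B$.

Fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$, with $\chi=1$ on $[-1,1]$ and $|\chi'|\le1/2$. For $p\ge2$ and $\theta=1-1/p$, define

$$G_p(y,w)=\frac1p|Y|^p+Rw^2,\qquad Y=y-\sigma\chi(y/\sigma),\qquad\sigma=\operatorname{sign}(w)|w|^{2/p},$$

where $Y=y$ if $w=0$, and $R>0$ is a constant.

**Lemma 5** *The gradient of $G_p$ is locally Lipschitz, and $\|\nabla G_p\|\le c\,G_p^{1/2}$ near $0$. For $R$ large, $G_p$ has strong exponent $\theta$ at $0$ along every nonempty set of variables.*

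*Proof.* Away from the origin, $G_p$ is positive and $\mathcal C^2$, since $Y=y$ near any point $(y,0)$ with $y\ne0$. Moreover, $G_p(t^{1/p}y,t^{1/2}w)=t\,G_p(y,w)$ for $t>0$. By scaling,

$$|y|\le c\,G_p^{1/p},\qquad|w|\le c\,G_p^{1/2},\qquad|\partial_yG_p|\le c\,G_p^\theta,\qquad|\partial_wG_p|\le c\,G_p^{1/2}.$$

The second derivatives scale with the nonnegative degrees $1-2/p$, $1/2-1/p$ and $0$, so they are bounded on bounded sets. This proves the first two claims.

We now check Lemma 4(i). Near $0$, Euler's identity gives

$$G_p=\frac yp\,\partial_yG_p+\frac w2\,\partial_wG_p\le c\,G_p^{1/p}\|\nabla G_p\|,$$

which settles the pair $(y,w)$. Along $y$ alone, $|\partial_yG_p|\ge\frac12|Y|^{p-1}=c\,(G_p-Rw^2)^\theta$. Finally, $\partial_w^2|Y|^p$ is bounded, because it has degree $0$. For $R$ large, $G_p$ is thus uniformly strongly convex in $w$, which gives exponent $1/2\le\theta$ along $w$. □

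### 5.2 Proof of (i), (ii) and the rate claim

Set $p_h=1/(1-\theta_h)$. In this subsection, $a_0=1/2$ and $1-a_h=2\theta_h(1-a_{h-1})$, whatever the signs of these numbers. Let

$$F_0=\sum_{h=1}^{H-1}G_{p_h}(y_h,w_h)+\frac1{p_H}|y_H|^{p_H}.$$

Group the variables as $T_1=\{z,y_1\}$ and $T_h=\{w_{h-1},y_h\}$ for $h\ge2$. Block $h$ is $T_1\cup\dots\cup T_h$ in case (i), and $T_h$ in case (ii). By Lemma 5 and separability, Assumption 5 and (7) hold at every point where $|z|\le2$ and the other variables vanish.

**Lemma 6** *Fix $\Lambda\ge1$ and $h\le H$, and suppose that $y_i=w_i=0$ for $i<h$. Consider a displacement of $y_h$, of small length $L$, along which $F_0$ decreases with a slope in $[e,\Lambda e]$, where $0<e\le L$. It can be carried out by admissible steps in blocks $1,\dots,h$, in such a way that:*

- *all these blocks are used, and block $h$ is used $\asymp L/e$ times;*
- *the variables $y_i,w_i$ with $i<h$ return to $0$, and their amplitudes tend to $0$ with $e$;*
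- *$z$ makes jumps of size at most $e$, with freely chosen signs, whose sizes add up to $\asymp L\,e^{2a_{h-1}-1}$.*

*The constants, including $\nu$ in (16), do not depend on $L$ or $e$.*

*Proof.* Divide the displacement into $3\lceil4BL/(3e)\rceil$ equal steps. Their length $t$ lies in $[e/(8B),e/(4B)]$.

If $h=1$, move $z$ by $\pm t$ at each step. Then $\|s\|^2=2t^2$, $\langle g,s\rangle\le-4Bt^2$ and $\|g\|\le8B\Lambda t$. The steps are admissible, and the jumps of $z$ add up to $L$ in size.

Let $h\ge2$, and set $p=p_{h-1}$ and $\rho=\frac12(t/2)^{2/p}$. We treat the steps of $y_h$ in groups of three.

1. The first step also sets $w_{h-1}=t/2$. We then move $y_{h-1}$ from $0$ to $\rho$.
2. The second step also sets $w_{h-1}=-t/2$. We then move $y_{h-1}$ back to $0$.
3. The third step also resets $w_{h-1}=0$.

During the two motions of $y_{h-1}$, we have $Y=y_{h-1}-2\rho$ and $Y=y_{h-1}+2\rho$ respectively. In both, $F_0$ decreases with a slope in $[e',3^{p-1}e']$, where $e'=\rho^{p-1}\le\min\{\rho,e\}$. The induction hypothesis therefore applies to them.

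At the start of each of the three steps, $(y_{h-1},w_{h-1})$ is $(0,0)$, $(\rho,t/2)$ or $(0,-t/2)$, and all the lower pairs vanish. Lemma 5 gives $\|\nabla G_p\|\le c\,t$ there, with $c$ independent of $B$, so we may assume $c\le B$. Then $t^2\le\|s\|^2\le2t^2$, and

$$\langle g,s\rangle\le-et+Bt^2\le-3Bt^2,\qquad\|g\|\le\Lambda e+Bt.$$

These steps are thus admissible.

Since $\rho\asymp e^{2(1-\theta_{h-1})}$ and $e'\asymp e^{2\theta_{h-1}}$, the jumps of $z$ within one group add up to

$$\asymp\rho\,(e')^{2a_{h-2}-1}\asymp e^{2-4\theta_{h-1}(1-a_{h-2})}=e^{2a_{h-1}}.$$

There are $\asymp L/e$ groups, which completes the induction. □

Write $p=p_H$. For $L=2^{-j}$, with $j=j_0,j_0+1,\dots$ and $j_0$ large, move $y_H$ from $2L$ to $L$ by Lemma 6, taking $e=L^{p-1}$. Every stage uses all the blocks, so Assumption 1 holds. All the variables other than $z$ tend to zero. In each stage, $z$ travels a distance

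$$\asymp L^{1+(p-1)(2a_{H-1}-1)}=L^{pa_H}.$$

In cases (i) and (ii), $a_H\le0$, so the total distance is infinite. Start from $z=0$, and reverse the direction of the jumps whenever $z$ leaves $[-1,1]$. The cluster set is then the segment $[-1,1]\times\{0\}$.

If $a_H>0$ and $\theta_H>1/2$, take all the jumps positive. Their sum is at most $1$ for $j_0$ large. At the start of each stage after the first, $\|x_k-\bar x\|\ge c\,L^{pa_H}$. Moreover, $m(k)\ge c\,L^{2-p}$, since each use of the largest nested block completes a sweep. Hence $\|x_k-\bar x\|\ge c\,m(k)^{-a_H/(2\theta_H-1)}$ infinitely often, which is the rate of Theorem 3(i). □

### 5.3 Proof of (iii)

Here $p=1/(1-\theta)>2$. Take the blocks $\{z,y_1,\alpha\}$, $\{w_1,y_2,\lambda\}$ and $\{\beta\}$. With $u=\alpha+\beta$ and $v=\alpha-\beta$, let

$$F_0=G_p(y_1,w_1)+\lambda v+\frac1p\big(|u|^p+|v|^p+|\lambda|^p+|y_2-\lambda|^p\big).$$

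Lemmas 4(iii) and 5 give Assumption 5 and (7) wherever $|z|\le2$ and the other variables vanish. With $\phi(t)=|t|^{p-2}t$, we have

$$\partial_\alpha F_0=\phi(u)+\phi(v)+\lambda,\qquad\partial_\beta F_0=\phi(u)-\phi(v)-\lambda,$$

$$\partial_\lambda F_0=v+\phi(\lambda)+\phi(\lambda-y_2),\qquad\partial_{y_2}F_0=\phi(y_2-\lambda).$$

The role of $\lambda$ is to cancel the term $\phi(u)$ in the block that is about to be updated.

We proceed in cycles. At the start of a cycle, $u>0$ is small, and we set $\tau=u^{p-1}$ and $e=\tau^{p-1}$. Note that $e=o(\tau)$ and $\tau=o(u)$ as $u\to0$. We require at that moment

$$y_1=w_1=y_2=0,\qquad\lambda=(1+o(1))\tau,\qquad v=(1+o(1))3^pe.\tag{17}$$

A cycle consists of six motions.

1. Increase $y_2$ to $\tau/2$.
2. Decrease $\lambda$ to a value $\lambda_-$.
3. Decrease $\alpha$ until $v=-3^pe$.
4. Decrease $y_2$ to $0$.
5. Increase $\lambda$ to a value $\lambda_+$.
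6. Decrease $\beta$ until $v=3^pe$.

We choose $\lambda_-$ so that $\partial_\alpha F_0=e^2$ at the end of motion 3, and $\lambda_+$ so that $\partial_\beta F_0=e^2$ at the end of motion 6. Over the cycle, $u$ decreases by an amount $\asymp e=o(u)$, hence $\lambda_\pm=\pm(1+o(1))\tau$. Since $v$ and $\lambda$ are reset in every cycle, the errors do not accumulate, and (17) holds for the next cycle. The successive starting values $u_j$ of $u$ decrease to $0$.

*Motions 1, 2 and 5.* Throughout the cycle, $|\lambda|\le2\tau$ and $|y_2|\le\tau$. Thus $|\partial_{y_2}F_0|\le3^{p-1}e$ and $|\partial_\lambda F_0-v|\le2\cdot3^{p-1}e$. In each of these motions, $F_0$ decreases with a slope $\asymp e$ over a length $\asymp\tau$, and the gradient of block 2 is $\mathcal O(e)$. Equal steps, of length comparable to a small multiple of $e$, are therefore admissible.

*Motions 3 and 6.* The length of the motion is some $L\ge e$. The block gradient has a single nonzero entry $f$, which is $B$-Lipschitz and decreases to $e^2$ along the motion. Hence $f\le2BL$, and the integral of $1/f$ over the motion is at least $1/(2B)$. Cut the motion into pieces on each of which this integral lies in $[1/(4B),1/(2B)]$. A piece that starts with $f=f_0$ has length at most $f_0/(2B)$. Thus $f\ge f_0/2$ on it, and its length is at least $f_0/(8B)$. Each piece is an admissible step.

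*Motion 4.* The slope is $\asymp e$ and the length is $\tau/2$. We use the construction of Lemma 6 with $h=2$, keeping $\alpha$ and $\lambda$ fixed. Each block gradient has one additional entry. In block 2, it is $\partial_\lambda F_0=\mathcal O(e)$, while the steps have size $\asymp e$. In block 1, it is $\partial_\alpha F_0=e^2$, while the steps have size $\asymp e^{2\theta}\ge e^2$. These entries only change the constant $\nu$ in (16). During this motion, $z$ travels a distance $\asymp\tau e^{1-2\theta}$.

Every cycle uses the three blocks, and all the variables other than $z$ tend to zero. With $a_3=1-2\theta^3/(1-\theta)\le0$, we have

$$\tau e^{-2\theta}=u^{p-1-2\theta(p-1)^2}=u^{pa_3-1}\ge u^{-1}.$$

The total distance travelled by $z$ is thus at least $c\sum_j(u_j-u_{j+1})/u_j$. This series diverges, because $u_j$ decreases to $0$. Choosing the signs of the jumps as in Section 5.2, we again obtain a segment of cluster points. □

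## 6 Conclusion

We have extended the convergence theorem for B2MS from bounded windows to arbitrary block orders, under condition (6) on the restrictions of the objective. The result contains [1, Theorems 2 and 3] and applies to almost every $\mathcal C^2$ objective. The condition is exact for nested blocks with nondecreasing exponents, and for two or three disjoint blocks with a common exponent.

Two questions are not settled here. For $H\ge4$ disjoint blocks, the critical common exponent lies between the value given by (6) and $2^{1/H-1}$. Also, our counterexamples use the freedom in the search directions left by Assumption 3, so a specific subspace, such as the memory gradient one, might tolerate larger exponents.

## References

1. E. Chouzenoux, J.-B. Fest, Convergence analysis of block majorize-minimize subspace approach, Optimization Letters (2024).
2. J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, Mathematical Programming 146 (2014) 459–494.
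3. E. Chouzenoux, J.-C. Pesquet, A. Repetti, A block coordinate variable metric forward–backward algorithm, Journal of Global Optimization 66 (2016) 457–485.
4. Y. Xu, W. Yin, A globally convergent algorithm for nonconvex optimization based on block coordinate update, Journal of Scientific Computing 72 (2017) 700–734.
5. L. Briceño-Arias, P. Gonçalves, G. Lauga, N. Pustelnik, E. Riccietti, A flexible block-coordinate forward-backward algorithm for non-smooth and non-convex optimization, arXiv:2510.26477 (2025).
6. G. Lauga, A block-coordinate descent framework for non-convex composite optimization. Application to sparse precision matrix estimation, arXiv:2601.21467 (2026).
7. Z. Yang, L. Jiang, T. Liu, M.-C. Yue, An error bound-based convergence analysis framework for a class of randomized algorithms, arXiv:2603.17438 (2026).
8. W. Yang, Randomized block and parallel proximal linearization without mandatory sweeps, arXiv:2612.27491 (2026).
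9. J. M. Ortega, W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, 1970.
10. I. Amemiya, T. Ando, Convergence of random products of contractions in Hilbert space, Acta Scientiarum Mathematicarum (Szeged) 26 (1965) 239–244.
11. C. S. Güntürk, N. T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, arXiv preprint (2019).
12. Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Mathematische Annalen 264 (1983) 495–515.
13. J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, Transactions of the American Mathematical Society 362 (2010) 3319–3363.
14. H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Mathematical Programming 116 (2009) 5–16.
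15. B. R. Hunt, T. Sauer, J. A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, Bulletin of the American Mathematical Society 27 (1992) 217–238.
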